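# Variable Elimination over Weighted Orderings: Randomized Approximation Halves the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted ordering model defines a distribution on the permutations of $n$ elements through $m$ weighted pairwise preferences. Lukasiewicz, Martinez, Poole, and Simari compute its partition function with $O(m\,n^{c+2})$ operations, where $c$ is the linear cut size. For the special case of counting linear extensions, the best known bound in terms of the treewidth $t\le c$ is $\tilde O(n^{t+3})$ bit operations. We show that approximation halves the coefficient of $t$ in the exponent. For every fixed $t$ and arbitrary non-negative rational weights, a randomized algorithm computes the partition function to relative error $\varepsilon$ in time $\tilde O(n^{t/2+6}/\varepsilon^2)$ after reading the input. We also give an exact algorithm that uses $\tilde O(m+n^{t+1})$ arithmetic operations and counts linear extensions with $\tilde O(n^{t+2})$ bit operations. Finally, assuming the Primal Pathwidth SETH for randomized algorithms, we prove that the coefficients $1/2$ and $1$ are both optimal, even when $t$ is replaced by $c$.

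## Introduction

Rankings of products, schedules of tasks, and standings of players are often known only through uncertain pairwise comparisons. Weighted ordering models (Lukasiewicz, Martinez, and Simari 2014) turn such information into a distribution: each statement "$u$ comes before $v$" has a weight, and an ordering is scored by multiplying the weights of the statements that hold in it. Inference is difficult because transitivity couples comparisons that are far apart in the model.

Lukasiewicz et al. (2016, Proposition 8) showed that elements can still be eliminated one at a time, if one records the positions of the elements on a cut. This takes $O(m\,n^{c+2})$ operations for linear cut size $c$. Further progress came from counting linear extensions, which is the case where all weights are 0 or 1. There, Kangas, Koivisto, and Salonen (2020) achieve $\tilde O(n^{t+3})$ bit operations for fixed treewidth $t$. Both algorithms pay a factor of $n$ for each element of a separator.

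In this paper, we reduce that factor to $\sqrt n$ by allowing randomization and a small relative error. Our results, for every fixed $t\ge1$, are as follows.

- **Approximate inference (Proposition 9, the main result).** For arbitrary non-negative rational weights, the partition function can be computed to relative error $\varepsilon$, with probability at least $3/4$, in time $\tilde O(n^{t/2+6}/\varepsilon^2)$ after reading the input.
- **Exact inference (Proposition 4).** It can be computed exactly with $\tilde O(m+n^{t+1})$ arithmetic operations. For linear extensions this gives $\tilde O(n^{t+2})$ bit operations, a factor of $n$ below the previous bound.
- **Lower bounds (Proposition 11).** Under the Primal Pathwidth SETH for randomized algorithms, neither coefficient of $t$ can be lowered.

**Example 1.** In a balanced knockout tournament, each match gives a weighted statement that the winner ranks above the loser. The matches form a tree, so the treewidth is 1, although the best linear cut size grows logarithmically with the number of players. Each additional friendly match raises the treewidth by at most one. Each such increase multiplies our exact bound by about $n$, and our approximate bound by only about $\sqrt n$. ■

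The origins of the techniques that we use are discussed in the related work section.

## Preliminaries

We first fix the notation for models and widths, and then describe the elimination scheme on which both algorithms are built.

### Weighted Preference Statements

Let $\mathscr U$ be a set of $n\ge2$ elements. A *world* is a linear ordering of $\mathscr U$, and it satisfies $u\succ v$ if $u$ comes before $v$. A *model* $M$ is a set of $m$ statements $\langle u\succ v,w\rangle$ with rational weights $w\ge0$. Its encoding length is denoted $\|M\|\ge n+m$, and its *partition function* is

$$Z(M)=\sum_{\omega}\ \prod_{\langle f,w\rangle\in M,\ \omega\models f}w .$$

Adding $\langle v\succ u,0\rangle$ imposes the *hard constraint* $u\succ v$. The probability of a conjunctive query given conjunctive evidence is therefore a ratio of two partition functions (Lukasiewicz et al. 2016, Proposition 4). Widths are then measured with the query and evidence included.

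**Widths.** The *graph* of $M$ joins two elements if they occur in a common statement. Eliminating $v$ makes its current neighbors pairwise adjacent and deletes $v$. Given an elimination order, let $N_v$ be this set of neighbors, and let $B_v=N_v\cup\{v\}$. If $N_u\ne\emptyset$, the *parent* of $u$ is the element $v\in N_u$ that is eliminated first; then $N_u\subseteq B_v$. The *treewidth* is the least possible value of $\max_v|N_v|$. For fixed treewidth, an optimal order can be found in linear time (Bodlaender 1996).

The *linear cut size* of an ordering $v_1,\dots,v_n$ is the maximum, over $k$, of the number of elements $v_j$ with $j<k$ that have a neighbor among $v_k,\dots,v_n$. Eliminating from $v_n$ down to $v_1$ shows that the treewidth is at most the linear cut size.

A *path decomposition* of width $w$ is a sequence of bags of at most $w+1$ vertices, such that each edge lies in a bag and the bags containing any vertex form a non-empty interval. Ordering the vertices by first appearance gives linear cut size at most $w$, because the elements counted at $v_k$ all lie in the first bag that contains $v_k$.

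In our algorithms, $t\ge1$ is a fixed bound on the treewidth. Constants may depend on $t$, and $\tilde O$ also hides factors polylogarithmic in $\|M\|$ and $1/\varepsilon$, whose degree may depend on $t$.

### Elimination with Gap Tables

Give each element $v$ a position $y_v\in[0,1]$, and sort the elements by position. Every world then corresponds to a region of volume $1/n!$.

The positions of a set $S\subseteq\mathscr U$ cut $[0,1]$ into $d=|S|+1$ *gaps*, with lengths $g=(g_1,\dots,g_d)$ from left to right. A *table* $F$ with *scope* $S$ and *degree* $k$ assigns to each ordering $\sigma$ of $S$ a homogeneous polynomial $F_\sigma(g)$ of degree $k$ with non-negative coefficients, possibly zero. It represents the function on $[0,1]^S$ that equals $F_\sigma(g)$ where the positions are ordered by $\sigma$. Tables are closed under three operations.

- *Extension* adds an element to the scope. It replaces one gap variable by the sum of two, and so multiplies the number of terms of a polynomial by at most $k+1$.
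- *Multiplication* of two tables with the same scope adds their degrees.
- *Integration* over $y_v$ removes $v$ from the scope and raises the degree by one. For each place of $v$ in the ordering, the two adjacent gaps merge, and $g_i^ag_{i+1}^b$ becomes $\frac{a!\,b!}{(a+b+1)!}$ times the $(a+b+1)$-th power of the merged gap. The results are summed over the places.

**Example 2.** Integrating $b$ out of the product of the statements $\langle a\succ b,w_1\rangle$ and $\langle b\succ c,w_2\rangle$ gives $w_2g_1+w_1w_2g_2+w_1g_3$ for the ordering $(a,c)$. For $(c,a)$ it gives $w_2g_1+g_2+w_1g_3$. ■

Assign each statement to whichever of its two elements is eliminated first. The product of the statements assigned to $v$ is a table $C^v$ with scope $B_v$ and degree 0. Figure 1 shows the elimination scheme.

```
Algorithm Eliminate(M)
1. pool := { C^v : v in U };
2. for each v in elimination order do
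3.    for each child u of v do
4.       extend F^u to scope B_v, one element at a time;
5.       replace C^v and F^u by their product, again called C^v;
6.    replace C^v by its integral over y_v, called F^v;
7. return n! times the product of the remaining (constant) tables.
```

Figure 1: Variable elimination with gap tables.

The *value* $\Phi$ of the pool is $n!$ times the integral of the product of its tables over the positions not yet eliminated. For an exponent vector $a$, write $g^a=\prod_ig_i^{a_i}$. Let $\Lambda$ be the linear functional on polynomials given by $\Lambda(g^a)=\prod_ia_i!$.

**Proposition 3.** *Initially $\Phi=Z(M)$, and the algorithm returns the final value of $\Phi$. Moreover, the following hold even if tables are at any time replaced by others with the same scope and degree.*

*(a) Lines 4–6 do not change $\Phi$.*

*(b) For each table $H$ in the pool, with scope $S$, the other tables determine a table $E$ with scope $S$ such that $HE$ has degree $n-|S|$ and $\Phi=\sum_\sigma\Lambda(H_\sigma E_\sigma)$.*

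*Proof.* The initial value is $Z(M)$ because each world has volume $1/n!$. At the end, all scopes are empty.

Lines 4 and 5 do not change the integrand. At line 6, the scope of every other table contains only elements eliminated after $v$. This proves (a).

For (b), let $E$ be the integral of the product of the other tables over the remaining positions outside $S$. The degrees in the pool sum to the number of eliminated elements, so $HE$ has degree $n-|S|$. By Dirichlet's formula, a monomial $g^a$ of that degree has integral $\Lambda(g^a)/n!$ over the region of $\sigma$. □

## A Faster Exact Algorithm

A table with scope $B_v$ can have about $n^{t+1}$ terms, and there are $n$ such scopes. However, the table of any one child involves at most $t$ elements. The degree in the remaining position comes only from the other children, and it is small on average if we single out the child with the most descendants.

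**Proposition 4.** *If $M$ has treewidth at most $t$, then $Z(M)$ can be computed with $\tilde O(m+n^{t+1})$ arithmetic operations. If all weights are 0 or 1, then $\tilde O(n^{t+2})$ bit operations suffice.*

*Proof.* In this proof, we store each $F_\sigma$ as a polynomial in the positions instead of the gaps, so extension requires no work. The degree of $F^u$ is at most the number of descendants of $u$, including $u$ itself.

By Kronecker substitution and fast multiplication over commutative rings (Cantor and Kaltofen 1991), a product with degree at most $k_i$ in its $i$-th variable can be computed with $\tilde O(\prod_i(k_i+1))$ ring operations.

Call one child of $v$ with the most descendants *heavy* and the others *light*. Let $k_v$ be the total number of descendants of the light children. For each of the at most $(t+1)!$ orderings of $B_v$, we do the following.

1. Multiply the constant from $C^v$ and the polynomials of the light children along a balanced binary tree. Each level costs $\tilde O((k_v+1)^{t+1})$.
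2. Multiply the result by the polynomial of the heavy child, if there is one. This polynomial involves at most $t$ variables. Hence the product has degree less than $n$ in each variable and, if $|B_v|=t+1$, degree at most $k_v$ in one of them. The cost is $\tilde O(n^t(k_v+1))$.
3. Integrate $y_v$ between the positions of its neighbors in the ordering, using 0 and 1 at the ends. Each monomial contributes at most two monomials to $F^v$.

The number of descendants at least doubles from a light child to its parent. Each element is thus counted in at most $\log_2n$ of the numbers $k_v$, so $\sum_v(k_v+1)=O(n\log n)$. This gives the first bound.

The only divisions are by positive integers up to $n$. For weights 0 and 1 we have $Z(M)\le n!$, so we may compute modulo $p^n$ for a prime $n<p\le2n$. Each ring operation then costs $\tilde O(n)$ bit operations. □

## Approximation with Half the Exponent

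We now return to gap variables, in which all coefficients are non-negative. The plan is to replace each polynomial by a weighted sample of its terms. By Proposition 3(b), the sample must preserve $\Lambda(HE)$ for a polynomial $E$ that we do not know. We first show that about $n^{d/2}$ terms suffice in $d$ variables, and then that they can be drawn without expanding any product.

Throughout this section, $d\le t+2$, and

$$q=\lceil\sqrt{n+1}\,\rceil,\qquad X=\{1^2,2^2,\dots,q^2\},\qquad N=q^d .$$

Given $0<\varepsilon<1$, put $K=\lceil c_1n/\varepsilon^2\rceil$ and $\eta=(\varepsilon/\|M\|)^{c_2}$. Here $c_1$, and then $c_2$, are sufficiently large integer constants that depend on $t$. In particular, $\eta\le1/100$, and all lists formed by the algorithm will have length at most $1/\eta$.

### Sparse Products

The grid $X^d$ is fine enough to determine $\Lambda$ up to a constant factor.

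**Proposition 5.** *There are positive numbers $\rho(x)$, for $x\in X^d$, such that every polynomial $P$ of degree at most $n$ with non-negative coefficients satisfies*

$$27^{-d}\Lambda(P)\le\sum_{x\in X^d}\rho(x)P(x)\le3^d\Lambda(P).$$

*Proof.* Put $\rho(i^2)=ie^{-i^2}$, and take products over coordinates. It suffices to treat a monomial of degree $k\le n$ in one variable.

Let $\psi(s)=s^{2k+1}e^{-s^2}$. Then $k!=2\int_0^\infty\psi$, and the sum in question is $\sum_{i=1}^q\psi(i)$. The maximum of $\psi$ is at $s_0=\sqrt{k+1/2}$. The second derivative of $\ln\psi$ is $-2-(2k+1)/s^2$, which is at most $-2$ everywhere and at least $-4$ for $s\ge s_0$. Therefore

$$\psi(s)\le\psi(s_0)e^{-(s-s_0)^2}\quad(s>0),\qquad \psi(s)\ge\psi(s_0)e^{-2(s-s_0)^2}\quad(s\ge s_0).$$

After division by $\psi(s_0)$, the integral lies in $[\sqrt{\pi/8},\sqrt\pi]$ and the sum lies in $[e^{-2},1+\sqrt\pi]$. The lower bound on the sum uses the term $i=\lceil s_0\rceil\le q$. Hence the sum lies between $k!/27$ and $3\,k!$. □

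The constant factors will affect only the variance of our estimate. For a non-zero polynomial $F=\sum_af_ag^a$ with non-negative coefficients and a point $x\in X^d$, define a distribution on exponent vectors by

$$\pi_{F,x}(a)=f_ax^a/F(x).$$

The sum of independent draws from $\pi_{F,x}$ and $\pi_{F',x}$ has distribution $\pi_{FF',x}$. Figure 2 uses this to approximate $H=FF'$ by a polynomial with at most $KN$ terms.

```
Algorithm SampleProduct(F, F')
1. if F = 0 or F' = 0 then return 0;
2. for each x in X^d and r := 1 to K do
3.    a(x,r) := (draw from π_{F,x}) + (draw from π_{F',x});
4. for each vector a obtained, let
      D(a) := sum over x in X^d of x^a / (F(x) F'(x));
5. return (1/K) * sum over all x and r of g^{a(x,r)} / D(a(x,r)).
```

Figure 2: A sparse estimate of a product. All draws are independent.

**Proposition 6.** *Let $\hat H$ be the output of SampleProduct for $H=FF'$. Let $E$ have non-negative coefficients, and let $HE$ have degree at most $n$. Then $\Lambda(\hat HE)$ has mean $\Lambda(HE)$ and variance at most $81^d\Lambda(HE)^2/K$.*

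*Proof.* Assume that $H=\sum_ah_ag^a$ is non-zero. The expected coefficient of $g^a$ in $\hat H$ is

$$\sum_x\frac{h_ax^a}{H(x)}\cdot\frac1{D(a)}=h_a,$$

which gives the mean.

By the definition of $D$, we have $x^a/D(a)\le H(x)$ at every grid point. For every exponent vector $a$ of $H$, two applications of Proposition 5 give

$$\Lambda\!\left(\frac{g^aE}{D(a)}\right)\le27^d\sum_x\rho(x)H(x)E(x)\le81^d\Lambda(HE).$$

Thus $\Lambda(\hat HE)$ is a sum of independent variables with values in $[0,\,81^d\Lambda(HE)/K]$. The variance of such a sum is at most the upper end of this interval times the mean of the sum. □

### Evaluating and Sampling in Batches

A direct implementation of Figure 2 would compare every term with every grid point. That costs about $N^2\approx n^d$ and loses the entire saving. The next two propositions avoid this cost.

Coefficients are stored as floating-point numbers with $O(\log(1/\eta))$-bit mantissas. We check in the proof of Proposition 9 that their exponent fields have $\tilde O(1)$ bits.

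We use the following result (Sachdeva and Vishnoi 2013, Theorem 3.3). For $b>0$ and $0<\delta\le1$, some polynomial of degree $O(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)})$ is within $\delta$ of $e^{-s}$ on $[0,b]$.

**Proposition 7.** *Let $A$ be a list of vectors in $\{0,\dots,n\}^d$ and $Y$ a list of points in $X^d$, both of length at most $1/\eta$. Given positive coefficients, each of the following can be computed to relative error $O(\eta)$ in time $\tilde O(n^2(|A|+|Y|+n^{d/2}))$:*

*(i) the sums $\sum_{a\in A}c_ax^a$, for all $x\in Y$;*

*(ii) the sums $\sum_{x\in Y}c_xx^a$, for all $a\in A$.*

*Proof.* Both tasks ask for sums $\sum_{j=1}^J\exp(\ell_j+\langle\alpha_j,\beta_i\rangle)$, for $i=1,\dots,I$. One family of vectors consists of the vectors $a$, and the other of the coordinatewise logarithms of the points $x$. All inner products lie in $[0,B_0]$, where $B_0=(t+2)n\ln(q^2)$.

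*Rounding.* Factor out the largest coefficient, so that $\max_j\ell_j=0$ and every sum is at least 1. Discard the terms with $\ell_j<-B_0-2\ln(1/\eta)$, which together contribute at most $\eta$.

Let $Q=\lceil n/\eta\rceil$. Round the numbers $\ell_j$ and the logarithms of the grid coordinates to multiples of $1/Q$, keeping zeros fixed and non-negative numbers non-negative. This changes each term by a factor $1\pm O(\eta)$. The rounded exponents $z_{ij}$ lie in $[-B,B]$ for an integer $B=\tilde O(n)$, and $\max_jz_{ij}\ge0$ for each $i$. Moreover,

$$Qz_{ij}=\ell'_j+\langle\alpha'_j,\beta'_i\rangle$$

for integers $\ell'_j$ and integer vectors $\alpha'_j,\beta'_i$.

*Reduction to polynomial sums.* Fix a polynomial $P$ of degree $\tilde O(\sqrt n)$ with $|P(s)-e^{-s}|\le\eta^2$ on $[0,2B]$. It can be computed in time $\tilde O(n^2)$ by interpolation at Chebyshev nodes, which loses only a logarithmic factor against the best approximation. By rounding, we may take its coefficients to be rationals of $\tilde O(\sqrt n)$ bits with a common denominator. Put

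$$S_i(r)=\sum_jP(r-z_{ij}),\qquad r=0,\dots,B .$$

Scan $r$ downward from $B$, and stop as soon as $S_i(r)\ge1/4$. We claim that $\max_jz_{ij}\le r$ throughout the scan. This holds for $r=B$. Whenever it holds,

$$\Big|S_i(r)-\sum_je^{z_{ij}-r}\Big|\le J\eta^2\le\eta .$$

If the scan continues, then $\sum_je^{z_{ij}-r}<1/4+\eta<1/e$, so $\max_jz_{ij}<r-1$. This proves the claim. Since $\max_jz_{ij}\ge0$, the scan stops at some $r\ge0$. At that point, $e^rS_i(r)$ approximates $\sum_je^{z_{ij}}$ to relative error at most $5\eta$.

*Computing the polynomial sums.* After clearing a common denominator, $S_i(r)$ becomes the integer $\sum_j\tilde P(Qr-Qz_{ij})$, where $\tilde P$ has integer coefficients. This integer has $\tilde O(\sqrt n)$ bits. It is therefore determined by its residues modulo $\tilde O(\sqrt n)$ primes, each of magnitude $\tilde O(\sqrt n)$.

Fix such a prime $p$, and take all indices below in $\mathbb F_p$. Let $T_0(\alpha,z)$ count the indices $j$ with $\alpha'_j\equiv\alpha$ and $\ell'_j\equiv z$. For $s=1,\dots,d$, compute

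$$T_s(\beta_1,\dots,\beta_s,\alpha_{s+1},\dots,\alpha_d,z)=\sum_{\alpha_s}T_{s-1}(\beta_1,\dots,\beta_{s-1},\alpha_s,\dots,\alpha_d,\,z-\alpha_s\beta_s),$$

where the subscripts now denote coordinates. This takes $O(p^{d+2})$ operations, and $T_d(\beta'_i,z)$ counts the indices $j$ with $Qz_{ij}\equiv z$. The required residue is

$$\sum_{z\in\mathbb F_p}T_d(\beta'_i,z)\,\tilde P(Qr-z).$$

With $\tilde P$ tabulated modulo $p$, the work for one prime is $\tilde O(J+n^{d/2+1}+In^{3/2})$. Chinese remaindering takes time $\tilde O(n)$ for each pair $(i,r)$. Summing over the primes and the pairs gives the stated bound. □

Proposition 6 needs independent draws at all grid points, and batch evaluation does not supply them directly. We obtain them by reversing the order of sampling: we choose a term first and a grid point second. Since the grid is a product set, the second choice splits into problems of lower dimension.

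**Proposition 8.** *Let $F\ne0$ have degree at most $n$, non-negative coefficients, and $J\le1/\eta$ terms. In time $\tilde O(n^2J+n^3KN)$, one can produce $K$ exponent vectors of $F$ for each $x\in X^d$, such that their joint distribution is within total variation distance $O(KN\eta)+Ne^{-K/4}$ of independent draws from the distributions $\pi_{F,x}$.*

*Proof.* Draw $2KN$ independent pairs $(a,x)$, each with probability $\pi_{F,x}(a)/N$. The points $x$ are uniform. Given all the points, the vectors $a$ are independent with distributions $\pi_{F,x}$. By the Chernoff bound, every point occurs at least $K$ times, except with probability at most $Ne^{-K/4}$. We keep the first $K$ vectors for each point, and fill any shortfall with arbitrary exponent vectors of $F$.

To draw the pairs, first compute all values $F(x)$ by Proposition 7(i). For $0\le s\le d$, put

$$R_s(a;x_1,\dots,x_s)=\sum_{x_{s+1},\dots,x_d\in X}\frac{x_{s+1}^{a_{s+1}}\cdots x_d^{a_d}}{F(x_1,\dots,x_d)} .$$

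The marginal probability of $a$ is proportional to $f_aR_0(a)$. One use of Proposition 7(ii) gives these numbers, and we draw all $2KN$ vectors $a$ by binary search in their partial sums.

Given $a$ and $x_1,\dots,x_{s-1}$, the probability of $x_s$ is proportional to $x_s^{a_s}R_s(a;x_1,\dots,x_s)$. In round $s=1,\dots,d$, we choose $x_s$ for all draws at once. For each of the $q^s$ prefixes $(x_1,\dots,x_s)$, we apply Proposition 7(ii) in dimension $d-s$ with $Y=X^{d-s}$. The list $A$ contains $(a_{s+1},\dots,a_d)$ for each draw that has so far chosen $x_1,\dots,x_{s-1}$.

Each draw takes part in $q$ of these calls. The round therefore costs

$$\tilde O\big(n^2(qKN+q^s\cdot q^{d-s})\big)\le\tilde O(n^3KN).$$

There are $O(KN)$ random choices in total. Each is made with weights of relative error $O(\eta)$ and with $O(\log(1/\eta))$ random bits, and so adds $O(\eta)$ to the total variation distance. □

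### The Complete Algorithm

Algorithm ApproximateZ is Algorithm Eliminate with two changes. Each multiplication is carried out by SampleProduct, separately for each ordering of the scope. Also, after each extension by one element, each polynomial $F_\sigma$ is replaced by SampleProduct$(F_\sigma,1)$. We call either operation on a table a *sampling step*.

**Proposition 9.** *Fix $t\ge1$. Given a model $M$ of treewidth at most $t$ with non-negative rational weights, and $0<\varepsilon<1$, Algorithm ApproximateZ returns a number $\hat Z$ such that*

$$\Pr\big[\,|\hat Z-Z(M)|\le\varepsilon Z(M)\,\big]\ge3/4 .$$

*It uses $\tilde O(\|M\|+n^{t/2+6}/\varepsilon^2)$ bit operations.*

*Proof.* Each table $F^u$ is extended at most $t$ times and multiplied at most once. Hence there are at most $(t+1)n$ sampling steps.

*Running time.* Put $N^*=q^{t+2}=O(n^{t/2+1})$. A polynomial has at most $KN^*$ terms after a sampling step, $O(KN^*)$ after an integration, and $O(nKN^*)$ after an extension. We implement line 3 of SampleProduct by Proposition 8, and line 4 by both parts of Proposition 7. Each step then costs $\tilde O(n^3KN^*)$, and the total is $\tilde O(n^4KN^*)=\tilde O(n^{t/2+6}/\varepsilon^2)$. Building the initial tables costs $\tilde O(\|M\|)$.

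To bound the exponent fields, consider the largest absolute logarithm of a non-zero coefficient of a table. For the output of any operation, this is at most the sum of the values for its inputs, plus $\tilde O(n)$. It thus stays below $\tilde O(\|M\|+n^2)$, and $\tilde O(1)$ bits suffice.

*Accuracy.* Consider an idealized run in which line 3 of SampleProduct draws exactly from the distributions defined by the stored polynomials, while all other computations are unchanged. By Proposition 8, the actual run can be coupled with the idealized one except with probability

$$O(n)\cdot\big(KN^*\eta+N^*e^{-K/4}\big)\le1/10 .$$

We analyze the idealized run.

View the $i$-th sampling step as an exact multiplication that produces a table $H$, followed by the replacement of $H$ with $\hat H$, followed by the rounding of the coefficients of $\hat H$. Let $\xi_i$ be the factor by which the replacement changes $\Phi$. If $\Phi=0$, it remains zero, since $\hat H$ uses only monomials of $H$; in this case, put $\xi_i=1$.

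Condition on everything before this step, and assume $\Phi>0$. The table $E$ of Proposition 3(b) is then fixed, and different orderings $\sigma$ use independent draws. By Proposition 6, $\xi_i$ has conditional mean 1 and conditional variance at most

$$\frac{81^{t+2}}{K}\cdot\frac{\sum_\sigma\Lambda(H_\sigma E_\sigma)^2}{\Phi^2}\le\frac{81^{t+2}}K .$$

Taking conditional expectations in turn, we find that $\xi=\prod_i\xi_i$ has mean 1 and variance at most

$$(1+81^{t+2}/K)^{(t+1)n}-1\le\varepsilon^2/40 .$$

By Chebyshev's inequality, $|\xi-1|\le\varepsilon/2$ with probability at least $9/10$.

It remains to account for rounding. Outside Proposition 7, coefficients are obtained only by adding, multiplying, and dividing non-negative numbers. Hence each initial table and each operation can be computed with relative error $O(\eta)$ in every coefficient. By Proposition 3(b), this changes $\Phi$ by a factor $1\pm O(\eta)$. The product of these $O(n)$ factors lies within $1\pm\varepsilon/4$.

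By Proposition 3(a), the output is therefore $Z(M)\,\xi\,(1\pm\varepsilon/4)$. It lies within $(1\pm\varepsilon)Z(M)$ whenever $|\xi-1|\le\varepsilon/2$. The total failure probability is at most $1/5$. □

## Matching Lower Bounds

The *primal graph* of a CNF formula $\varphi$ joins variables that share a clause. The *Primal Pathwidth SETH* (Lampis 2025) states that, for every $\delta>0$, 3-SAT cannot be decided in time $(2-\delta)^w|\varphi|^{O(1)}$, given a path decomposition of the primal graph of width $w$.

Our reduction accepts clauses of any length. Its conclusions therefore also follow from the hypothesis that CNF-SAT with $v$ variables and unrestricted clauses has no $(2-\delta)^v|\varphi|^{O(1)}$ algorithm. The recent subexponential algorithms for fixed clause length are not known to refute that hypothesis (Kundu et al. 2026).

One construction gives both bounds. It passes $h$ bits across a cut through the position of a single element. This takes about $2^h$ elements if $Z$ is known exactly, and about $4^h$ if it is known approximately.

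**Preparing the Formula.** Fix a constant $k$, and put $h=\lceil(w+1)/k\rceil$. We may assume that $\varphi$ has $s\ge2$ non-empty clauses, none of which repeats a variable. By reordering clauses and repeating or dropping bags, we may also assume that the bags are $V_1,\dots,V_s$ and that $V_\tau$ contains the variables of clause $\tau$.

Color the variables greedily with pairs $(i,j)$, where $1\le i\le k$ and $0\le j<h$, so that each bag has distinct colors. For each $\tau$ and each color, introduce a *bit* $b_{\tau,i,j}$. It stands for the variable of that color in $V_\tau$, if there is one. For $\tau<s$, let $J_{\tau,i}$ be the set of $j$ such that $V_\tau\cap V_{\tau+1}$ contains a variable of color $(i,j)$. Put

$$\alpha_{\tau,i}=\sum_{j\in J_{\tau,i}}2^jb_{\tau,i,j},\qquad\alpha'_{\tau,i}=\sum_{j\in J_{\tau,i}}2^jb_{\tau+1,i,j}.$$

An assignment to the bits is *admissible* if, for each $\tau$, the bits with first index $\tau$ satisfy clause $\tau$. It is *consistent* if $\alpha_{\tau,i}=\alpha'_{\tau,i}$ for all $R=(s-1)k$ pairs $(\tau,i)$. Admissible assignments always exist, and $\varphi$ is satisfiable exactly when one of them is consistent.

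**Bits and Gates.** Represent each bit by two elements, whose relative order gives its value. Each literal is then an atomic preference. Hard constraints place these pairs one after another, in lexicographic order of $(\tau,i,j)$, after a new *anchor* element.

A *gate* for the preferences $u_1\succ v_1,\dots,u_r\succ v_r$ is a new element $\gamma$, with statements $\langle u_i\succ\gamma,W\rangle$ and $\langle\gamma\succ v_i,W\rangle$ for each $i$. Here $W=2\cdot n!$, where $n$ is the final number of elements.

We use gates only when the hard constraints make the intervals spanned by the pairs $\{u_i,v_i\}$ disjoint. Outside the $i$-th interval, $\gamma$ satisfies exactly one of the two statements for $i$. Inside it, $\gamma$ satisfies both if $u_i\succ v_i$, and neither otherwise. Thus a gate satisfies at most $r+1$ statements, with equality exactly when $u_i\succ\gamma\succ v_i$ for some $i$.

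Call a world *good* if it obeys all hard constraints and every gate attains its maximum. For each clause, we add a gate on its literals.

**Tracks.** Let $\lambda\ge2$ and $T\ge2h+2+\lambda2^h$ be integers, to be chosen later. For each of the $R$ pairs $(\tau,i)$, we add a *center* $z$ and two *tracks*, which share only the element $z$. With $r=|J_{\tau,i}|$, a track contains the hard chain

$$a_0\succ a_1\succ\dots\succ a_r\succ z\succ a'_0\succ a'_1\succ\dots\succ a'_r .$$

For the $\nu$-th smallest member $j$ of $J_{\tau,i}$, the track has a *control literal* $\ell$ and a *block*. The block is a hard chain of $\lambda2^j-1$ elements, with first element $f$ and last element $e$. We impose $a_{\nu-1}\succ f$ and $e\succ a'_\nu$, and add gates for

$$\{\neg\ell,\ e\succ a_\nu\}\qquad\text{and}\qquad\{\ell,\ a'_{\nu-1}\succ f\}.$$

All track elements other than gates are constrained to precede the anchor.

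Suppose that $\ell$ is true in a good world. Then the first gate lies after $e$ and before $a_\nu$. Together with the block, it forms a chain of $\lambda2^j$ elements between $a_{\nu-1}$ and $a_\nu$. The second gate must lie between the two elements of the bit. If $\ell$ is false, the gates exchange roles, and the chain lies between $a'_{\nu-1}$ and $a'_\nu$.

Given the bits, a track thus becomes a single chain through $z$. We pad it at one end with a hard chain, so that it has exactly $T$ elements besides $z$.

The first track is controlled by the literals $b_{\tau,i,j}$ and padded at the back. It has $\kappa=r+1+\lambda\alpha_{\tau,i}$ elements before $z$. The second track has $\kappa'$ elements before $z$, and comes in two variants.

- In the *direct* variant, it is controlled by $b_{\tau+1,i,j}$ and padded at the back, so $\kappa'=r+1+\lambda\alpha'_{\tau,i}$.
- In the *mirrored* variant, it is controlled by $\neg b_{\tau+1,i,j}$ and padded at the front, so $\kappa'=T-(r+1+\lambda\alpha'_{\tau,i})$.

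Under an assignment $b$, the number of ways to interleave the two tracks is

$$\Gamma_z(b)=\binom{\kappa+\kappa'}{\kappa}\binom{2T-\kappa-\kappa'}{T-\kappa}.$$

**Proposition 10.** *The model has $n\le T|\varphi|^{O(1)}$ elements, encoding length $O(n^3)$, and an explicit ordering of linear cut size $k+O(1)$, where the last constant is absolute. There are an explicit rational $\Delta>0$ and positive integers $\mu(b)$ such that the sum*

$$S=\sum_{b\text{ admissible}}\mu(b)\prod_z\Gamma_z(b)$$

*satisfies $S\le Z(M)/\Delta\le S+1/2$. The numbers $\mu(b)$ do not depend on $\lambda$ or $T$, and their sum is at most $L=2^{skh}(5skh)!$.*

*Proof.* The bound on $n$ is immediate. There are $O(n)$ statements, each with a weight of $O(n\log n)$ bits.

To construct a path decomposition, process the bits in lexicographic order, in phases indexed by $(\tau,i)$. Keep in the bag the anchor, the gate of clause $\tau$, and the elements of the current and previous bits. Keep the center for $(\tau,i)$ from the start of phase $(\tau,i)$ to the end of phase $(\tau+1,i)$. At most $k+1$ centers are present at once.

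The bits of a phase control at most two tracks. For each track, keep the current pair $a_\nu,a'_\nu$. At a control bit, add the next pair, the ends of the block, and its two gates. Traverse the block two elements at a time, and then drop all of these except the new pair. Traverse padding in the same way, at the start or end of the phase. All edges are covered by bags of size $k+O(1)$, which gives the required ordering.

We now count the good worlds with a given assignment $b$. There are none unless $b$ is admissible, and otherwise the parts before and after the anchor can be chosen independently. The part before the anchor is a linear extension of $R$ disjoint posets, each consisting of two tracks and having $2T+1$ elements. The part after the anchor arranges the bit elements and the remaining gates, at most $5skh$ elements in total. Let $\mu(b)\ge1$ count these arrangements. It does not depend on the lengths of the blocks or the padding, and $\sum_b\mu(b)\le L$.

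The number of good worlds is therefore $GS$, where $G=(R(2T+1))!/((2T+1)!)^R\ge1$. All good worlds have the same known weight $W^*$. Every other world has weight at most $W^*/W$, so the other worlds contribute at most $W^*/2$ in total. Take $\Delta=GW^*$. □

**Proposition 11.** *Let $0<\delta<1/2$ and $C$ be constants, and let $f$ be any function. Suppose that an algorithm, given a model with non-negative integer weights and an ordering of linear cut size at most $c$, does one of the following:*

*(a) computes $Z(M)$ in time $f(c)\,n^{(1-\delta)c}\|M\|^C$;*

*(b) computes $Z(M)$ within a factor of 2 in time $f(c)\,n^{(1/2-\delta)c}\|M\|^C$.*

*Then CNF-SAT, given a path decomposition of width $w$, can be decided in time $2^{(1-\delta/2)w}|\varphi|^{O(1)}$, and the Primal Pathwidth SETH fails. If the given algorithm is randomized with bounded error, the same conclusion holds for randomized algorithms.*

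*Proof.* (a) Use the mirrored variant with $\lambda=2$ and $T=p-1$, where $p>2h+2+2^{h+1}$ is prime. Then $\kappa+\kappa'=T+2(\alpha_{\tau,i}-\alpha'_{\tau,i})$.

If $\alpha_{\tau,i}=\alpha'_{\tau,i}$, then $\Gamma_z(b)=\binom{p-1}{\kappa}^2\equiv1\pmod p$. Otherwise, one of $\kappa+\kappa'$ and $2T-\kappa-\kappa'$ is at least $p$. Since $\kappa$, $\kappa'$, $T-\kappa$, and $T-\kappa'$ are all less than $p$, the prime $p$ then divides $\Gamma_z(b)$. Consequently,

$$S\equiv S_0:=\sum_{b\text{ admissible and consistent}}\mu(b)\pmod p .$$

The integer $S_0\in[0,L]$ does not depend on $p$, and it is positive exactly when $\varphi$ is satisfiable. Compute $S=\lfloor Z(M)/\Delta\rfloor$ for the first $\lfloor\log_2L\rfloor+1$ eligible primes. All residues vanish exactly when $S_0=0$. There are $|\varphi|^{O(1)}$ such primes, and by Chebyshev's bounds on the density of primes, each is at most $2^h|\varphi|^{O(1)}$. Thus every model used has $n\le2^h|\varphi|^{O(1)}$.

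(b) Use the direct variant with $\lambda=\theta2^h$ and $T=2\theta4^h$. Choose the positive integer $\theta$ so that

$$e^{\theta/4}\ge10\,L\,(2T+1)^{2R}.$$

A value $\theta=|\varphi|^{O(1)}$ suffices, because $\ln(2T+1)=O(h+\log\theta)$. Hence $n\le4^h|\varphi|^{O(1)}$.

The ratio $\Gamma_z(b)/\binom{2T}T$ is the probability that a uniform $T$-subset of $\{1,\dots,2T\}$ has exactly $\kappa$ members among the first $\kappa+\kappa'$. In particular, it is at most 1.

If $\kappa=\kappa'$, the inequalities $4^j/(2j+1)\le\binom{2j}j\le4^j$ show that the ratio is at least $(2T+1)^{-2}$. Otherwise, $\kappa$ differs from the mean $(\kappa+\kappa')/2$ by at least $\lambda/2$. For $T$ draws without replacement, a deviation of at least $u$ in a given direction has probability at most $e^{-2u^2/T}$ (Hoeffding 1963). The ratio is then at most $e^{-\lambda^2/(2T)}=e^{-\theta/4}$.

Put $S_1=\binom{2T}T^R(2T+1)^{-2R}$. If $\varphi$ is satisfiable, then $S\ge S_1$. If not, every admissible assignment is inconsistent at some center, so $S\le S_1/10$. Since $S\ge1$, a factor-2 estimate of $Z(M)/\Delta$ lies in $[S/2,3S]$. Comparing it with $0.4\,S_1$ decides $\varphi$.

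It remains to bound the time. We have $h\le w/k+2$, $c=k+O(1)$, and $\|M\|=O(n^3)$. All work outside the given algorithm is polynomial in $n$ and $|\varphi|$. The total times in cases (a) and (b) are therefore

$$2^{(1-\delta+O(1/k))w}|\varphi|^{O(k)}\qquad\text{and}\qquad2^{(1-2\delta+O(1/k))w}|\varphi|^{O(k)},$$

where the constants in $O(1/k)$ depend only on $C$. A sufficiently large constant $k$ gives the claim. For a randomized algorithm, we repeat each call $O(\log|\varphi|)$ times and take the median. □

## Related Work

The closest earlier results are the algorithm of Lukasiewicz et al. (2016) and the algorithms for counting linear extensions by Kangas et al. (2016) and by Kangas, Koivisto, and Salonen (2020). The latter two have exponents $t+4$ and $t+3$. Counting elements by gaps and joining tables by fast polynomial multiplication are due to Kangas, Koivisto, and Salonen. Proposition 4 adds the separate treatment of the heavy child, analyzed by the standard light-edge argument. For trees, a quadratic number of arithmetic operations was already achieved by Atkinson (1990).

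The use of continuous positions goes back to the order polytope (Stanley 1986). It underlies the belief propagation method of Cantwell and Moore (2021) and the piecewise polynomial recursions of Lee (2026) for series-parallel graphs.

Without any bound on the width, Tandon (2026) counts linear extensions exactly in time $2^{o(n)}$. They can also be counted approximately in polynomial time, because the order polytope is convex (Dyer, Frieze, and Kannan 1991). Proposition 9 is thus of interest for general weights, where Proposition 11(b) conditionally excludes such an algorithm.

Eiben et al. (2019) proved that counting linear extensions has no $f(t)n^{O(1)}$ algorithm unless FPT = W[1], which leaves the coefficient of $t$ undetermined. Our reduction groups Boolean variables as in (Lampis 2025). Its use of primes to cancel unwanted orderings follows an idea of Brightwell and Winkler (1991).

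Several ingredients of the approximation algorithm come from other fields. The weights in SampleProduct are the balance heuristic of Veach and Guibas (1995), and the variance bound is in the style of sensitivity sampling (Langberg and Schulman 2010). Arenas et al. (2021) propagate samples through a dynamic program to count the words accepted by an automaton.

Proposition 7 adapts the method of Chan (2017), who combined Chebyshev polynomials with Chinese remaindering for geometric approximation problems. Related ideas appear in multipoint evaluation (Kedlaya and Umans 2011) and in kernel density estimation (Aggarwal and Alman 2022). To our knowledge, the use of a grid of side $\sqrt n$ to control all completions of a table, and the batched sampling of products on that grid, are new.

## Summary and Outlook

For weighted orderings of fixed treewidth $t$, the exponent of $n$ is $t+O(1)$ for exact inference and $t/2+O(1)$ for randomized approximation. Both upper bounds are unconditional, and both coefficients are optimal under the randomized Primal Pathwidth SETH.

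The additive constants remain open. Ours is 6 for approximation, and the hidden factors grow quickly with $t$. The gain is therefore asymptotic, and we have not evaluated the algorithms experimentally. We also leave open whether the exponent $t/2+O(1)$ can be reached deterministically, and whether the exact lower bound holds when all weights are 0 or 1.
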